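\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\vol}{vol}

\title{\bf Sample thresholds for synthesizing provably invariant sets\\ from uniformly sampled data}
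\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive invariant (PI) sets of an unmodeled system can be certified from noiseless transitions and a max-norm Lipschitz bound $L$. For uniform samples and a convex $\lambda$-contractive set in $\mathbb{R}^n$, Strong, Kashani, Danielson, and Bridgeman gave a sample bound of order $(1-\lambda)^{-n}\log\frac{1}{1-\lambda}$. This paper improves that bound and proves lower bounds for all methods that guarantee invariance deterministically. Under the same hypotheses, the bound is asymptotically divided by $4^n$, which is within a factor $(1+1/L)^n$ of the worst-case optimum. If the scaled-down copies of the set are also contractive, as they are for linear systems, the logarithm disappears: $O((1-\lambda)^{-n})$ samples enclose any fixed smaller copy in a PI set. A matching lower bound is proved on the cube for $n\ge2$ and $L\ge2$. For exponentially contracting flows with sampling period $h$, $L=1+O(h)$, and a contractive set interior to the constraints, the sample bound is independent of $h$. Finally, for every Lipschitz system and every regular interior target with a positive invariance margin, the exact sample threshold is found as $L\to\infty$.
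\end{abstract}

\section{Introduction}

Trajectories that start in a positive invariant (PI) set never leave it, so a PI set inside the state constraints certifies safety for all time. When a model is available, such sets are computed by geometric set iteration \cite{gilbert}, from Lyapunov or barrier functions \cite{blanchini}, or by subdividing the state space \cite{gaio}.

Without a model, invariance has to be inferred from sampled transitions. Scenario methods bound the fraction of states at which it fails \cite{wang}. A guarantee for every state needs prior knowledge, typically a Lipschitz bound. The usual analysis then asks the samples to form a fine net. Korda uses this argument for outer approximations of maximal invariant sets \cite{korda}. Mulagaleti and Del Prete verify a given barrier function on nets that coarsen away from the boundary, and also give a test that is valid with prescribed confidence \cite{mulagaleti}. For the related problem of estimating a reachable set from sampled endpoints, Liu et al.\ show that covering is optimal up to logarithms and a factor $2\cdot4^n$ \cite{liu}.

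The closest work is that of Strong, Kashani, Danielson, and Bridgeman \cite{strong}, who extend their tree method \cite{strongtree} to pre-collected data. Their algorithm always returns a PI set. Their main sample bound assumes that the constraint set $\Xcal\subset\mathbb{R}^n$ contains a convex $\lambda$-contractive set $\Scal$. It states that about $N\log(N/\delta)$ uniform samples give an output containing a scaled copy $\rho\Scal$ with probability $1-\delta$. Here $N$ is of order $((L+1)/(1-\lambda))^n$, and $L$ is the max-norm Lipschitz bound. This is again a covering bound, and no lower bound accompanies it.

This paper asks how many samples certification needs, and in particular whether covering is necessary. We analyze one tree algorithm that has the same prior knowledge as in \cite{strong}. Our lower bounds apply to every method that guarantees invariance from that knowledge. The results are as follows.
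\begin{enumerate}
\item Under the hypotheses of \cite{strong}, and under a weaker one without convexity, the sample bound is asymptotically divided by $4^n$ (Theorem~\ref{thm:cover}). As $\lambda\to1$, at most a further factor $(1+1/L)^n$ can be gained in the worst case (Theorem~\ref{thm:lowercover}).
\item If a Lyapunov function decreases across a band around the target, covering is unnecessary (Theorem~\ref{thm:main}). Suppose, for instance, that $\Xcal=\Scal=[-1,1]^n$ and that each step shrinks the norm by the factor $\lambda$. For $n\ge2$, $L\ge2$, $\lambda\ge39/40$, $1/2\le\rho\le\lambda$, and $\delta\le1/2$, the worst-case number of samples is
\begin{equation}\label{eq:order}
\Big(\frac{L}{1-\lambda}\Big)^n\Big[\log L+\frac{1-\lambda}{1-\rho}\log\frac{1}{(1-\lambda)\delta}\Big]
\end{equation}
up to factors depending only on $n$ (Theorem~\ref{thm:linear}). For fixed $L$, $\rho$, and $\delta$, this is $O((1-\lambda)^{-n})$.
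\item Consider the time-$h$ map of an $L_f$-Lipschitz vector field, with $L=e^{L_fh}$ and an $e^{-\alpha h}$-contractive set interior to $\Xcal$. The bound of \cite{strong} grows as $h^{-n}\log(1/h)$ when $h\to0$, whereas ours stays constant (Theorem~\ref{thm:fast}).
\item Fix any Lipschitz system and a compact target interior to $\Xcal$ that is the closure of its interior. If the target has robust invariance margin $\epsilon>0$, then certification has a sharp threshold at $\vol(\Xcal)(L/2\epsilon)^n\,n\log L$ samples as $L\to\infty$ (Theorem~\ref{thm:threshold}).
\end{enumerate}

The main idea is that a single gap in the data need not prevent certification. Under a Lyapunov condition, failure requires a whole chain of gaps linked by the dynamics. We control these chains by path counting, a technique borrowed from percolation and greedy lattice animals \cite{kesten,cox}.

\subsection*{Notation and Preliminaries}
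Throughout, $\norm{\cdot}$ is the max norm, logarithms are natural, and $n$ is fixed in asymptotic statements. The closed cube of radius $r$ about $\x$ is $B_r(\x)$, and $B_r=B_r(0)$. Its interior $B^\circ_r(\x)$ is empty if $r=0$. The \emph{grid of radius $r$} consists of the cubes $B_r(\z)$ with $\z\in2r\mathbb{Z}^n$. The Minkowski sum is written $\oplus$.

A C-set $\Scal$ is a compact convex set with the origin in its interior. Its Minkowski function is $\psi_\Scal(\x)=\inf\{\mu\ge0\mid\x\in\mu\Scal\}$, and $\bar u=\max_{\norm{\bu}\le1}\psi_\Scal(\bu)$. By subadditivity, $\psi_\Scal$ is $\bar u$-Lipschitz and $\mu\Scal\oplus B_r\subseteq(\mu+r\bar u)\Scal$.

\section{Problem Statement}

Consider the unmodeled system
\begin{equation}\label{eq:sys}
\x^+=T(\x)
\end{equation}
with a compact constraint set $\Xcal\subset\mathbb{R}^n$ of positive volume. The data set is $\Dcal=\{\x_j,\x_j^+\}_{j=1}^M$, where $\x_j\in\Xcal$ and $\x_j^+=T(\x_j)$. The following assumption is in force throughout.

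\begin{assumption}
The map $T:\mathbb{R}^n\to\mathbb{R}^n$ is $L$-Lipschitz in the max norm, and $L>0$ is known.
\end{assumption}

By McShane's theorem \cite{mcshane}, a real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space. In the max norm this applies coordinate by coordinate. Hence nothing is lost by defining $T$ on all of $\mathbb{R}^n$.

\subsection{Geometric conditions of invariance}

Three forms of invariance are used.

\begin{definition}[\cite{blanchini}]
A set $\Rcal$ is \emph{PI} if $T(\Rcal)\subseteq\Rcal$, and \emph{$\epsilon$-robustly PI} if $T(\Rcal)\oplus B_\epsilon\subseteq\Rcal$. For $0\le\lambda<1$, a C-set $\Scal$ is \emph{$\lambda$-contractive} if $T(\Scal)\subseteq\lambda\Scal$.
\end{definition}

\subsection{Data driven conditions of invariance}

A deterministic guarantee must hold for every system that could have produced the data.

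\begin{definition}
A map is \emph{consistent} if it is $L$-Lipschitz and sends each $\x_j$ to $\x_j^+$. A set $\Rcal\subseteq\Xcal$ is \emph{certifiable} if it is PI for every consistent map.
\end{definition}

Thus a method that sees only $\Xcal$, $L$, and $\Dcal$, and always returns a PI subset of $\Xcal$, can only return certifiable sets. To describe them, let
\[
d(\y)=\min_j\norm{\y-\x_j},\qquad F(\y)=\bigcap_{j=1}^M B_{L\norm{\y-\x_j}}(\x_j^+).
\]
The box $F(\y)$ is the standard envelope of set membership identification \cite{milanese}, recently used for Lyapunov certificates in \cite{khattabi}. The next lemma records two elementary properties. The second uses the slack in $L$, as do the lower bounds for certified optimization in \cite{bachoc}.

\begin{lemma}\label{lem:env}
A set $\Rcal\subseteq\Xcal$ is certifiable if and only if $F(\y)\subseteq\Rcal$ for all $\y\in\Rcal$. If $T$ is $L_0$-Lipschitz with $L_0\le L$, then $F(\y)\supseteq B_{(L-L_0)d(\y)}(T(\y))$.
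\end{lemma}
\begin{proof}
Every consistent map sends $\y$ into $F(\y)$. Conversely, if $\z\in F(\y)$, then $\Dcal$ and the pair $\{\y,\z\}$ define an $L$-Lipschitz map on a finite set. It extends to a consistent map, which proves the first claim. For the second, $\norm{\z-T(\y)}\le(L-L_0)d(\y)$ gives $\norm{\z-\x_j^+}\le(L-L_0)d(\y)+L_0\norm{\y-\x_j}\le L\norm{\y-\x_j}$ for all $j$.
\end{proof}

\section{Algorithm for PI Set Synthesis}

The algorithm divides and prunes cubes as in \cite{gaio,strongtree,strong}. It differs from that of \cite{strong} mainly by using all samples, rather than one, to enclose the image of a cube.

\subsection{Tree data structure}

The root of the tree is a cube containing $\Xcal$. The children of a node are its $2^n$ subcubes of half the radius. Each node $Q=B_q(\bc)$ stores the box
\[
\hat F(Q)=\bigcap_{j=1}^M B_{L(\norm{\bc-\x_j}+q)}(\x_j^+).
\]

\begin{lemma}\label{lem:box}
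If $\y\in Q=B_q(\bc)$, then $F(\y)\subseteq\hat F(Q)\subseteq F(\y)\oplus B_{2Lq}$.
\end{lemma}
\begin{proof}
We have $\norm{\y-\x_j}\le\norm{\bc-\x_j}+q\le\norm{\y-\x_j}+2q$. If intervals with a common point are all widened by the same amount, their intersection is widened by that amount. Apply this in each coordinate.
\end{proof}

\subsection{Algorithm}

Algorithm~\ref{alg} keeps a collection of active leaves, whose union is $\hat\Scal$. The resolution $\sigma$ affects the amount of computation but requires no additional data.

\begin{algorithm}[ht]
\caption{Synthesize PI set}\label{alg}
\begin{algorithmic}[1]
\Require $\Xcal$, $L$, $\Dcal$, $\sigma>0$
\State Make the root the only active leaf
\While{some active leaf $Q$ has $Q\not\subseteq\Xcal$ or $\hat F(Q)\not\subseteq\hat\Scal$}
\If{the radius of $Q$ exceeds $\sigma$}
\State Replace $Q$ by its $2^n$ children, all active
\Else
\State Deactivate $Q$ and update $\hat\Scal$
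\EndIf
\EndWhile
\State \Return $\hat\Scal$
\end{algorithmic}
\end{algorithm}

The output contains every set that satisfies the condition of Lemma~\ref{lem:env} with a little slack.

\begin{theorem}\label{thm:alg}
For every data set, Algorithm~\ref{alg} terminates and returns a certifiable set. This set contains every $\Rcal$ such that
\begin{equation}\label{eq:slack}
\Rcal\oplus B_{2\sigma}\subseteq\Xcal\quad\text{and}\quad F(\y)\oplus B_{2L\sigma}\subseteq\Rcal\ \text{ for all }\y\in\Rcal.
\end{equation}
\end{theorem}
\begin{proof}
The tree has bounded depth, and each node is divided or deactivated at most once. At termination $\hat\Scal$ is certifiable by Lemmas~\ref{lem:env} and~\ref{lem:box}.

Initially $\Rcal\subseteq\hat\Scal$. While this holds, let $Q$ be an active leaf of radius at most $\sigma$ that contains some $\y\in\Rcal$. Then $Q\subseteq B_{2\sigma}(\y)\subseteq\Xcal$ and $\hat F(Q)\subseteq F(\y)\oplus B_{2L\sigma}\subseteq\hat\Scal$. So no leaf that meets $\Rcal$ is ever deactivated.
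\end{proof}

\section{Sample Bounds}

From now on, the states $\x_j$ are independent and uniform on $\Xcal$, and $\delta\in(0,1)$. A set is \emph{occupied} if it contains some $\x_j$, and \emph{vacant} otherwise. Write
\[
N_r=\vol(\Xcal)/(2r)^n.
\]
The probabilities below concern only the size of the output, which is always PI.

The benchmark is \cite[Theorem 3]{strong}, whose parameter $\tau$ is our $r/2$. It considers a $\lambda$-contractive C-set $\Scal\subseteq\Xcal$ with
\begin{equation}\label{eq:oldhyp}
\lambda+Lr\bar u\le\rho\le1-r\bar u,
\end{equation}
and gives a PI set containing $\rho\Scal$ with probability $1-\delta$ when
\begin{equation}\label{eq:old}
M\ge\frac{\log(4^nN_r/\delta)}{-\log\big(1-(4^nN_r)^{-1}\big)}.
\end{equation}
The right side is at least $(4^nN_r-1)\log(4^nN_r/\delta)$.

\subsection{Set Coverage}

We first see how far covering can go. The leading term in the next lemma is classical \cite{janson}.

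\begin{lemma}\label{lem:net}
Let $r>0$, $\theta\in(0,1)$, $\Acal\neq\emptyset$, and $\Acal\oplus B_r\subseteq\Xcal$. If
\begin{equation}\label{eq:cover}
M\ge\frac{N_r}{(1-\theta)^n}\Big[\log\frac{N_r}{\delta}+n\log\frac2\theta\Big],
\end{equation}
then, with probability at least $1-\delta$, $d(\y)\le(1-\theta/2)r$ for all $\y\in\Acal$.
\end{lemma}
\begin{proof}
The cubes of the grid of radius $\theta r/2$ that meet $\Acal$ lie in $\Xcal$, so there are at most $N_r(2/\theta)^n$ of them. For each of their centers $\bc$, the cube $B_{(1-\theta)r}(\bc)$ lies in $\Xcal$. It is vacant with probability at most $\exp(-M(1-\theta)^n/N_r)$. By a union bound, all these cubes are occupied with probability at least $1-\delta$. The triangle inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:cover}
Let $r>0$ and $\theta\in(0,1)$. Suppose $\Rcal\ne\emptyset$ satisfies $\Rcal\oplus B_r\subseteq\Xcal$ and $T(\Rcal\oplus B_r)\oplus B_{Lr}\subseteq\Rcal$. If \eqref{eq:cover} holds and $\sigma\le\theta r/4$, then the output of Algorithm~\ref{alg} contains $\Rcal$ with probability at least $1-\delta$. In particular, this applies to $\Rcal=\rho\Scal$ for every $\lambda$-contractive C-set $\Scal\subseteq\Xcal$ satisfying \eqref{eq:oldhyp}.
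\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:net} to $\Acal=\Rcal$. A sample $\x$ nearest to $\y\in\Rcal$ then lies in $\Rcal\oplus B_r$, and $F(\y)\oplus B_{2L\sigma}\subseteq B_{Lr}(T(\x))\subseteq\Rcal$. Thus \eqref{eq:slack} holds. For the last claim, \eqref{eq:oldhyp} gives $\rho\Scal\oplus B_r\subseteq\Scal$ and $\lambda\Scal\oplus B_{Lr}\subseteq\rho\Scal$.
\end{proof}

Since $N_r\ge1$, the bound \eqref{eq:cover} with $\theta=1/2$ never exceeds \eqref{eq:old}. With $\theta=1/\log(N_r/\delta)$ and $N_r\to\infty$, it equals $(1+o(1))N_r\log(N_r/\delta)$. This is smaller than \eqref{eq:old} by the factor $4^n-o(1)$.

The gain is much larger when $T$ is close to the identity. In that case, samples on opposite sides of a state confine its successor to a very small box.

\begin{theorem}\label{thm:fast}
Suppose $\x\mapsto T(\x)-\x$ is $\kappa$-Lipschitz, and put $\Delta=\kappa+L-1$. Let $\epsilon,r>0$ with $4\Delta r\le\epsilon$, and let $\Rcal\neq\emptyset$ be $\epsilon$-robustly PI with $\Rcal\oplus B_{3r}\subseteq\Xcal$. If \eqref{eq:cover} holds for some $\theta\in(0,1)$ and $\sigma\le\min\{r,\epsilon/(8L)\}$, then the output of Algorithm~\ref{alg} contains $\Rcal$ with probability at least $1-\delta$.
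\end{theorem}
\begin{proof}
The identity is $(L+\kappa)$-Lipschitz, so $\Delta\ge0$. Apply Lemma~\ref{lem:net} to $\Acal=\Rcal\oplus B_{2r}$. Fix $\y\in\Rcal$ and a coordinate $i$ with unit vector $\mathbf e_i$. Some sample $\x$ lies in $B_r(\y-2r\mathbf e_i)$, and hence $\norm{\y-\x}=y_i-x_i\le3r$. Every $\z\in F(\y)$ satisfies
\[
z_i\le T_i(\x)+L(y_i-x_i)\le T_i(\y)+(\kappa-1+L)(y_i-x_i)\le T_i(\y)+3\epsilon/4.
\]
A sample in $B_r(\y+2r\mathbf e_i)$ likewise gives $z_i\ge T_i(\y)-3\epsilon/4$. So $F(\y)\oplus B_{2L\sigma}\subseteq B_\epsilon(T(\y))\subseteq\Rcal$, and \eqref{eq:slack} holds.
\end{proof}

The algorithm does not need to know $\kappa$. For the time-$h$ map of an $L_f$-Lipschitz vector field, Gr\"onwall's inequality allows $L=e^{L_fh}$ and $\kappa=e^{L_fh}-1$. Suppose that a fixed C-set $\Scal$ in the interior of $\Xcal$ is $e^{-\alpha h}$-contractive, with $\alpha>0$ and $h\le\min\{1/L_f,1/\alpha\}$. Then $\Delta\le4L_fh$, and $\Scal$ is $\epsilon$-robustly PI with $\epsilon=\alpha h/(2\bar u)$. Any $r\le\alpha/(32L_f\bar u)$ with $\Scal\oplus B_{3r}\subseteq\Xcal$ is therefore admissible, so the number of samples is independent of $h$. The same reasoning applies to any valid $L=1+O(h)$. In contrast, \eqref{eq:oldhyp} forces $r=O(h)$.

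\subsection{Sample Bounds without Coverage}

This subsection removes the covering logarithm under a Lyapunov condition. The function below enters only the analysis, and its sublevel sets need not be convex.

\begin{assumption}\label{as:drift}
There are a $1$-Lipschitz function $V:\mathbb{R}^n\to\mathbb{R}$ and numbers $H\ge\epsilon>0$ such that $\Ucal=\{V\le0\}$ is nonempty, $\{V\le H\}\subseteq\Xcal$, and
\[
V(T(\x))\le\max\{V(\x),0\}-\epsilon\quad\text{whenever }V(\x)\le H.
\]
\end{assumption}

For the rest of the subsection, fix $\theta\in(0,1)$ and put
\begin{equation}\label{eq:par}
\Lambda=L+5,\qquad m=\frac H\epsilon,\qquad r=\frac\epsilon\Lambda,\qquad a=\frac{\theta r}2,\qquad\beta=\frac2\theta-2.
\end{equation}
Then $m\ge1$, $N_r\ge1$, and $\beta a=(1-\theta)r$. The next definition describes a chain of gaps.

\begin{definition}
A \emph{pattern} of length $p\ge1$ consists of points $\z_1,\dots,\z_p\in a\mathbb{Z}^n$ and integers $k_1,\dots,k_p\ge0$, with \emph{weight} $w=\beta^{-1}\sum_jk_j$, such that:
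\begin{itemize}
\item[(a)] $w\ge\max\{m,p\}$;
\item[(b)] $B_{a/2}(\z_1)\subseteq\Xcal$, and $\norm{\z_{j+1}-T(\z_j)}\le7(L+1)(1+k_j+k_{j+1})a$ for $j<p$;
\item[(c)] the cubes $B^\circ_{k_ja}(\z_j)$ are pairwise disjoint subsets of $\Xcal$.
\end{itemize}
The pattern is \emph{vacant} if all the cubes in (c) are vacant.
\end{definition}

The family of patterns does not depend on the data. We first show that every failure produces a vacant pattern.

\begin{lemma}\label{lem:pattern}
Let Assumption~\ref{as:drift} hold and let $\sigma\le a/4$. If the output of Algorithm~\ref{alg} does not contain $\Ucal$, then some pattern is vacant.
\end{lemma}
\begin{proof}
\emph{Step 1: an escaping chain.} Put $\eta=2L\sigma\le La/2$. A \emph{chain} is a finite sequence with $\y_1\in\Ucal$ and $\y_{i+1}\in F(\y_i)\oplus B_\eta$. Call $\y$ \emph{exposed} if $V(\y)+d(\y)>H-a$. If no chain contained an exposed point, the set of all points of chains would contain $\Ucal$ and satisfy \eqref{eq:slack}. By Theorem~\ref{thm:alg}, there is therefore a chain $\y_1,\dots,\y_\ell$ whose only exposed point is $\y_\ell$.

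Put $\varrho_i=d(\y_i)$ for $i<\ell$, and $\varrho_\ell=\max\{H-a-V(\y_\ell),0\}$. Each $B^\circ_{\varrho_i}(\y_i)$ is a vacant subset of $\Xcal$.

\emph{Step 2: disjoint gaps.} We use Vitali's greedy selection. Go through the indices by decreasing $\varrho_i$, and keep an index if its closed cube $B_{\varrho_i}(\y_i)$ is disjoint from those kept earlier. Each index $i$ then has a kept index $\pi(i)$ whose cube meets that of $i$ and is at least as large. For kept indices, $\pi(i)=i$.

Next erase loops. Start with $i_1=1$, and let $i_j'$ be the last index with $\pi(i'_j)=\pi(i_j)$. If $i_j'=\ell$, stop and put $p=j$. Otherwise put $i_{j+1}=i_j'+1$. Write $\bu_j=\y_{i_j}$ and $\bv_j=\y_{i_j'}$, and let $B_{D_j}(\bc_j)$ be the cube of $\pi(i_j)$. The indices $\pi(i_j)$ are distinct, so these $p$ cubes are disjoint. Moreover,
\[
\norm{\bu_j-\bc_j}\le2D_j,\qquad\norm{\bv_j-\bc_j}\le2D_j,\qquad\varrho_{i_j'}\le D_j.
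\]

\emph{Step 3: the gaps are large in total.} For $j<p$, let $\bm\xi_j$ be a sample nearest to $\bv_j$. Since $\bv_j$ is not exposed, $V(\bm\xi_j)\le H$ and
\begin{equation}\label{eq:link}
\norm{\bm\xi_j-\bc_j}\le3D_j,\qquad\norm{\bu_{j+1}-T(\bm\xi_j)}\le LD_j+\eta.
\end{equation}
In particular $\norm{\bm\xi_j-\bu_j}\le5D_j$, so Assumption~\ref{as:drift} gives
\begin{equation}\label{eq:step}
V(\bu_{j+1})\le\max\{V(\bu_j),0\}+\Lambda D_j-\epsilon+\eta.
\end{equation}
At the last cube, $H-a\le V(\bv_p)+\varrho_\ell\le V(\bu_p)+5D_p$.

We have $V(\bu_1)\le0$. Discard all terms before the last $j$ with $V(\bu_j)\le0$, and renumber. Now \eqref{eq:step} telescopes, and
\[
\Lambda\sum_{j=1}^pD_j\ge H-a+(p-1)(\epsilon-\eta)\ge(m+p-1)\epsilon-p\Lambda a/2.
\]

\emph{Step 4: rounding.} Choose $\z_j\in a\mathbb{Z}^n$ within $a/2$ of $\bc_j$, and put $k_j=\max\{0,\lfloor D_j/a-1/2\rfloor\}$. Then $B^\circ_{k_ja}(\z_j)\subseteq B^\circ_{D_j}(\bc_j)$, which gives (c) and vacancy. Also $D_j\le(k_j+3/2)a$. As $\epsilon/(\Lambda a)=2/\theta$ and $m\ge1$, Step 3 yields
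\[
\sum_jk_j\ge\frac2\theta(m+p-1)-2p\ge\beta(m+p-1),
\]
which proves (a). By \eqref{eq:link}, for $j<p$,
\begin{align*}
\norm{\z_{j+1}-T(\z_j)}&\le a/2+2D_{j+1}+LD_j+\eta+L(3D_j+a/2)\\
&\le(2k_{j+1}+4Lk_j+7L+7/2)\,a.
\end{align*}
This gives the second part of (b).

Finally, $V(\bc_1)\le H-a$. This is clear if $\bc_1$ is not exposed. Otherwise $\bc_1$ belongs to the kept index $\ell$, so $p=1$. Then (a) gives $\varrho_\ell=D_1>0$, and the inequality holds again. Hence $B_{a/2}(\z_1)\subseteq B_a(\bc_1)\subseteq\Xcal$.
\end{proof}

Only the first gap of a pattern can be placed freely in $\Xcal$. As a result, $N_r$ appears just once in the following count.

\begin{lemma}\label{lem:count}
The number of patterns of length $p$ and weight $w$ is at most $N_r(4/\theta)^nG^w$, where $G=e(14\Lambda)^n(4/\theta)^{n+1}$.
\end{lemma}
\begin{proof}
Let $s=\beta w=\sum_jk_j$. There are at most $\binom{s+p}{p}\le(e(1+s/p))^p$ choices of $(k_j)$. There are at most $\vol(\Xcal)/a^n=N_r(4/\theta)^n$ choices of $\z_1$. Given $\z_j$, condition (b) leaves at most $(14\Lambda(1+k_j+k_{j+1}))^n$ choices of $\z_{j+1}$. The arithmetic--geometric mean inequality, with one extra factor equal to $1$, gives $\prod_{j<p}(1+k_j+k_{j+1})\le(1+2s/p)^p$. The count is thus at most
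\[
N_r(4/\theta)^n\big[e(14\Lambda)^n(1+2s/p)^{n+1}\big]^p.
\]
For fixed $s$, this increases with real $p>0$. Since $p\le w$ and $1+2s/w=1+2\beta\le4/\theta$, the claim follows.
\end{proof}

The two lemmas combine to give the main upper bound.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:drift} hold, let $\theta\in(0,1)$, and put $r=\epsilon/(L+5)$. If $\sigma\le\theta r/8$ and
\begin{equation}\label{eq:main}
M\ge\frac{N_r}{(1-\theta)^n}\Big[n\log(L+5)+(2n+2)\log\frac{16}\theta+\frac\epsilon H\log\frac{N_r}\delta\Big],
\end{equation}
then the output of Algorithm~\ref{alg} contains $\Ucal$ with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
Consider a pattern of length $p$ and weight $w$. Convexity and $p\le w$ give $\sum_jk_j^n\ge p(\beta w/p)^n\ge w\beta^n$. Its disjoint cubes therefore have total volume at least $w(2(1-\theta)r)^n$. So it is vacant with probability at most $e^{-tw}$, where $t=(1-\theta)^nM/N_r$.

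Put $\zeta=2Ge^{-t}$. By \eqref{eq:main} and $2e\cdot14^n\le16^{n+1}$,
\[
\zeta\le(\theta/4)^{n+1}(\delta/N_r)^{1/m}\le1/2.
\]
A weight $w$ allows at most $w\le2^w$ lengths. All weights are at least $m$ and lie in $\beta^{-1}\mathbb{Z}$, so each interval $[m+i,m+i+1)$ contains at most $\beta+1\le2/\theta$ of them. By Lemmas~\ref{lem:pattern} and~\ref{lem:count}, the failure probability is at most
\[
N_r\Big(\frac4\theta\Big)^n\,\frac2\theta\sum_{i\ge0}\zeta^{m+i}\le N_r\Big(\frac4\theta\Big)^{n+1}\zeta^m\le\delta.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor}
Let $\Scal\subseteq\Xcal$ be a C-set with $\psi_\Scal(T(\x))\le\lambda\psi_\Scal(\x)$ on $\Scal$, and let $0<\rho\le\lambda<1$. Then Theorem~\ref{thm:main} applies with
\[
\Ucal=\rho\Scal,\qquad r=\frac{\rho(1-\lambda)}{(L+5)\bar u},\qquad\frac\epsilon H=\frac{\rho(1-\lambda)}{1-\rho}.
\]
\end{corollary}
\begin{proof}
Take $V=(\psi_\Scal-\rho)/\bar u$, $H=(1-\rho)/\bar u$, and $\epsilon=\rho(1-\lambda)/\bar u\le H$. Then $\{V\le H\}=\Scal$, and on this set $V(T(\x))\le\lambda V(\x)-\epsilon\le\max\{V(\x),0\}-\epsilon$.
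\end{proof}

By homogeneity, every $\lambda$-contractive set of a linear system satisfies the inequality in Corollary~\ref{cor}. For fixed $\Xcal$, $\Scal$, $L$, and $\rho$, a total of $O((1-\lambda)^{-n})$ samples then suffices, even with $\delta=e^{-1/(1-\lambda)}$. The corollary has $\rho\le\lambda$, whereas \eqref{eq:oldhyp} has $\rho>\lambda$. This concession is small: for fixed $\delta$, the same order holds with $1-\rho=(1-\lambda)\log\frac1{1-\lambda}$, which tends to zero. Theorem~\ref{thm:linear} shows that the tradeoff is unavoidable.

\subsection{Lower Bounds and Thresholds}

For a compact $\Kcal\subseteq\Xcal$, let $M^*(\Kcal,\delta)$ be the least $M$ such that, with probability at least $1-\delta$, some certifiable set contains $\Kcal$. No method with a deterministic guarantee can enclose $\Kcal$ with that probability from fewer samples. We will use a known consequence of negative association \cite{joagdev}, and include its short proof.

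\begin{lemma}\label{lem:na}
Let $\Acal_1,\dots,\Acal_J$ be measurable sets whose pairwise intersections have zero volume. Then $\Pr(\text{all }\Acal_i\text{ are occupied})\le\prod_i\Pr(\Acal_i\text{ is occupied})$.
\end{lemma}
\begin{proof}
Let $E$ be the event that $\Acal_1,\dots,\Acal_{J-1}$ are occupied, and $O$ the event that $\Acal_J$ is. By induction, it suffices to show $\Pr(E\cap O)\le\Pr(E)\Pr(O)$, and we may assume $\Pr(O)<1$. Redraw each sample in $\Acal_J$ uniformly from $\Xcal\setminus\Acal_J$. This almost surely preserves $E$ and produces the law conditioned on $O^c$. Hence $\Pr(E\mid O^c)\ge\Pr(E)$, which is the required inequality.
\end{proof}

Under contractivity alone, covering cannot be avoided.

\begin{theorem}\label{thm:lowercover}
Let $\Xcal=\Scal$ be any C-set. Let $0\le\lambda<1$, $\delta\le1/2$, $b=(1-\lambda)/(L\bar u)$, and $2b\bar u<\rho\le1$. There is an $L$-Lipschitz system for which $\Scal$ is $\lambda$-contractive and
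\[
M^*(\rho\Scal,\delta)\ge(N_b-1)\log\frac{(\rho-2b\bar u)^nN_b}{2\delta}.
\]
\end{theorem}
\begin{proof}
Choose $\bu$ with $\norm\bu\le1$ and $\psi_\Scal(\bu)=\bar u$, and let $T\equiv\lambda\bu/\bar u$. Then $F(\y)=B_{Ld(\y)}(\lambda\bu/\bar u)$ contains a point at which $\psi_\Scal=\lambda+L\bar u\,d(\y)$. So no certifiable set contains a point with $d(\y)>b$.

The cubes of the grid of radius $b$ that meet $(\rho-2b\bar u)\Scal$ lie in $\rho\Scal$, and there are $J\ge(\rho-2b\bar u)^nN_b$ of them. All must be occupied. Since $B_{1/\bar u}\subseteq\Scal$, we have $N_b>1$. Each cube is vacant with probability $v=(1-1/N_b)^M\ge e^{-M/(N_b-1)}$. For $M=M^*$, Lemma~\ref{lem:na} gives $1-\delta\le e^{-Jv}$. Thus $Jv\le2\delta$, which rearranges to the claim.
\end{proof}

The largest radius allowed by \eqref{eq:oldhyp} is $r=(1-\lambda)/((L+1)\bar u)$, with $\rho=1-r\bar u$. For this choice, $N_r=(1+1/L)^nN_b$. Theorems~\ref{thm:cover} and~\ref{thm:lowercover} therefore differ by the factor $(1+1/L)^n+o(1)$ as $\lambda\to1$. Taking $\rho$ fixed also shows that the hypothesis of Corollary~\ref{cor} cannot be weakened to contractivity of $\Scal$ alone.

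Next, a linear system shows that both the $\log L$ term and the last term of \eqref{eq:main} are needed.

\begin{theorem}\label{thm:linear}
Let $n\ge2$, $\Xcal=\Scal=[-1,1]^n$, $L\ge2$, $0<\gamma=1-\lambda\le1/40$, $1/2\le\rho\le\lambda$, and $\delta\le1/2$. Let $\Phi$ denote the quantity \eqref{eq:order}. There are $c_n,C_n>0$, depending only on $n$, such that:
\begin{itemize}
\item[(i)] $M^*(\rho\Scal,\delta)\le C_n\Phi$ for every $L$-Lipschitz system with $\norm{T(\x)}\le\lambda\norm\x$ on $\Scal$;
\item[(ii)] $M^*(\rho\Scal,\delta)\ge c_n\Phi$ for $T(\x)=\lambda\x$.
\end{itemize}
Moreover, let the parameters vary so that $L\to\infty$, $\rho\to1$, and $\frac{\gamma}{1-\rho}\log\frac L{\gamma\delta}=o(\log L)$. Then $T(\x)=\lambda\x$ has $M^*(\rho\Scal,\delta)=(1+o(1))(L/\gamma)^n\,n\log L$. Both upper bounds are attained by Algorithm~\ref{alg}.
\end{theorem}
\begin{proof}
In Corollary~\ref{cor}, $N_r=((L+5)/(\rho\gamma))^n$ and $\epsilon/H\le\gamma/(1-\rho)\le1$. Taking $\theta=1/2$ gives (i), and taking $\theta=1/\log L$ gives the asymptotic upper bound. For the lower bounds, let $T(\x)=\lambda\x$ and $M=M^*$. Call it \emph{success} if some certifiable set contains $\rho\Scal$.

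\emph{Step 1: open tiles.} Let $\nu\in(0,1]$ with $L\ge1+1/\nu$. Put
\[
k=\Big\lceil\frac1{\nu\gamma}\Big\rceil,\qquad a=\frac1k,\qquad b=\frac{(1+2\nu)\gamma}{L-1},\qquad t=Mb^n.
\]
Then $\nu\gamma/2\le a\le\nu\gamma$ and $b\le3\nu\gamma\le6a$. A cube of radius $b$ has sampling probability at most $b^n$.

Tile $\mathbb{R}^n$ by the cubes $\z+[0,a]^n$, $\z\in a\mathbb{Z}^n$. A tile in $\Xcal$ is \emph{open} if it contains a point $\y$ with $d(\y)\ge b$, and \emph{closed} otherwise. For such a point, Lemma~\ref{lem:env} gives $F(\y)\supseteq B_{(1+2\nu)\gamma}(\lambda\y)\supseteq B_{2a}(\y)$. So a certifiable set that contains an open tile contains every tile touching it. Success is thus impossible if a path of touching open tiles joins a tile in $\rho\Scal$ to the boundary of $\Xcal$.

\emph{Step 2: percolation.} Let $w=\lfloor k/2\rfloor$. The tiles in $[-1,1]\times[0,wa]\times[0,a]^{n-2}$ form a planar array with $2k$ columns and $w$ rows. The column over $[0,a]$ lies in $\rho\Scal$, so success excludes a left--right crossing by touching open tiles. By planar duality \cite[Ch.~2]{kesten}, there is then a bottom--top crossing by closed tiles in which consecutive tiles share a side. It may be taken self-avoiding, and its first $w$ tiles can be chosen in at most $2k\cdot3^w\le18^w$ ways.

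In each tile, place $J=(\lfloor a/(2b)\rfloor+1)^n$ points at mutual distance at least $2b$. Then $J\ge\max\{1,(\nu(L-1)/12)^n\}$. If the tile is closed, the $J$ cubes of radius $b$ about these points are occupied. Among any $w$ tiles, at least $w/169$ have the same row and column indices modulo $13$. The cubes belonging to those tiles have disjoint interiors, because $12a\ge2b$. Lemma~\ref{lem:na} gives
\[
\tfrac12\le\Pr(\text{success})\le\big(18\,q^{1/169}\big)^w,\qquad q=\big(1-(1-b^n)^M\big)^J.
\]
Hence $q>q_0:=72^{-169}$.

Take $\nu=1$. Since $b^n\le1/2$, we have $(1-b^n)^M\ge e^{-2t}$, and so $q\le\min\{2t,\exp(-Je^{-2t})\}$. Thus $t\ge q_0/2$ and $2t\ge\log J-\log\log(1/q_0)$. As $J\ge(L-1)/12$, these two bounds imply
\begin{equation}\label{eq:t}
t\ge c\log L
\end{equation}
for an absolute constant $c>0$.

Now fix any $\nu$ and let $L\to\infty$. Then $b\to0$, and $q_0<\exp(-Je^{-t/(1-b^n)})$ gives $t\ge(1-o(1))\,n\log L$, uniformly in $\gamma$, $\rho$, and $\delta$. Since $M=tb^{-n}$ and $\nu$ is arbitrary, the asymptotic lower bound follows.

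\emph{Step 3: straight escapes.} Return to $\nu=1$ and put $\mu=(1-\rho)/\gamma\in[1,1/(2\gamma)]$. Select every thirteenth row of the array, giving $I\ge w/13\ge1/(52\gamma)$ rows. In each of them, the last $k-\lfloor\rho k\rfloor+1\le4\mu$ tiles join a tile in $\rho\Scal$ to the boundary. Let $\Acal_i$ be the union of the cubes of radius $b$ about their centers.

The sets $\Acal_i$ are disjoint, and success requires all of them to be occupied. Each has sampling probability at most $4\mu b^n\le18\gamma\le1/2$, so it is vacant with probability at least $e^{-8\mu t}$. Lemma~\ref{lem:na} gives $1-\delta\le\exp(-Ie^{-8\mu t})$, whence $e^{-8\mu t}\le104\gamma\delta$. Therefore
\[
\frac1\mu\log\frac1{\gamma\delta}\le8t+\log104.
\]
Together with \eqref{eq:t}, this bounds the bracket in \eqref{eq:order} by an absolute multiple of $t$. Since $M=tb^{-n}\ge t(L/(6\gamma))^n$, (ii) follows.
\end{proof}

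The last result concerns individual systems. It assumes no convexity, contractivity, or Lyapunov function. Define the \emph{margin} of a target $\Kcal$ by
\[
\epsilon_\Kcal=\sup\{\epsilon\mid\text{some $\epsilon$-robustly PI set }\Rcal\text{ has }\Kcal\subseteq\Rcal\subseteq\Xcal\}.
\]

\begin{theorem}\label{thm:threshold}
Fix $\Xcal$ and a Lipschitz map $T$. Let $\Kcal$ be a nonempty compact subset of the interior of $\Xcal$. Suppose that $\Kcal$ is the closure of its interior and that $\epsilon_\Kcal>0$. For fixed $c>0$, take
\[
M=\Big\lceil c\,\vol(\Xcal)\Big(\frac{L}{2\epsilon_\Kcal}\Big)^nn\log L\Big\rceil
\]
and let $L\to\infty$. If $c>1$, the output of Algorithm~\ref{alg} with $\sigma\le L^{-2}$ contains $\Kcal$ with probability tending to one. If $c<1$, then with probability tending to one no certifiable set contains $\Kcal$.
\end{theorem}
\begin{proof}
Let $L_0$ be the Lipschitz constant of $T$. The margin is finite because $\Xcal$ is bounded.

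Suppose $c>1$. Choose $0<\epsilon'<\epsilon<\epsilon_\Kcal$ and $\theta\in(0,1)$ with $(1-\theta)^{-n}(\epsilon_\Kcal/\epsilon')^n<c$. Let $\Rcal_0$ be $\epsilon$-robustly PI with $\Kcal\subseteq\Rcal_0\subseteq\Xcal$. The set $\Rcal=\Kcal\cup(T(\Rcal_0)\oplus B_{\epsilon'})$ lies in $\Rcal_0$, so it is $\epsilon'$-robustly PI. It also has positive distance from the complement of $\Xcal$. For large $L$, Theorem~\ref{thm:cover} therefore applies with $r=\epsilon'/(L+L_0)$. With $\delta=1/\log L$, the bracket in \eqref{eq:cover} is $(1+o(1))\,n\log L$, so \eqref{eq:cover} holds for large $L$.

Suppose $c<1$. Choose $\epsilon_\Kcal<\epsilon'<\epsilon$ with $c'=c(\epsilon/\epsilon_\Kcal)^n<1$, and then $\omega>0$ with $\epsilon'+(1+2L_0)\omega<\epsilon$. By compactness, every point of $\Kcal$ is within $\omega$ of one of finitely many interior points of $\Kcal$. Choose $g\in(0,\omega]$ so that the cubes of radius $g$ about these points lie in $\Kcal$.

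A fixed finite number of cubes of the grid of radius $g/2$ lie in $\Xcal$. Each contains on the order of $L^n$ cubes of radius $\epsilon/L$ with disjoint interiors. Each small cube is vacant with probability $L^{-nc'+o(1)}$. By Lemma~\ref{lem:na}, with probability tending to one, every one of these grid cubes contains a vacant small cube. On that event, every cube $B_g(\y)\subseteq\Xcal$ contains a point $\y'$ with $d(\y')\ge\epsilon/L$.

Assume that this event holds and that a certifiable set $\Rcal$ contains $\Kcal$. Let $\Rcal_g=\{\y\mid B_g(\y)\subseteq\Rcal\}$. Every $\y\in\Kcal\cup\Rcal_g$ is within $2\omega$ of some $\y'\in\Rcal$ with $d(\y')\ge\epsilon/L$. For large $L$, Lemma~\ref{lem:env} gives
\[
\Rcal\supseteq F(\y')\supseteq B_{(1-L_0/L)\epsilon}(T(\y'))\supseteq B_{\epsilon'+g}(T(\y)).
\]
Hence $B_{\epsilon'}(T(\y))\subseteq\Rcal_g$. So $\Kcal\cup\Rcal_g\subseteq\Xcal$ is $\epsilon'$-robustly PI, which contradicts $\epsilon'>\epsilon_\Kcal$.
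\end{proof}

\section{Numerical examples}

The following figures are evaluations of the bounds, with $\delta=0.05$ and $\theta=0.06$. They are not simulations. Theorem~\ref{thm:main} is left out because its constants are not optimized and its advantage is asymptotic.

\subsection{Linear system}

The first example of \cite{strong} is
\[
\x^+=\begin{bmatrix}0.2200&0.4013\\-0.5364&0.2109\end{bmatrix}\x,\qquad\Xcal=[-0.25,1]\times[-1,0.25],\qquad L=0.8225.
\]
The set $\Scal=B_{0.25}$ is $0.7473$-contractive and has $\bar u=4$. The largest radius in \eqref{eq:oldhyp} is $r\approx0.0347$, with $\rho\approx0.861$. To enclose $\rho\Scal$, the bound \eqref{eq:old} asks for about $6.0\times10^4$ samples. Theorem~\ref{thm:cover} asks for about $5.8\times10^3$.

\subsection{Sampled nonlinear system}

Let $\Xcal=[-2,2]^2$, and let $T$ be the time-$h$ map of
\[
\dot x_1=-1.5x_1+0.5\sin x_2,\qquad\dot x_2=-1.5x_2-0.5\sin x_1.
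\]
The vector field is $2$-Lipschitz, and the max norm decays at rate at least $1$. So $L=e^{2h}$ is valid, and $\Scal=B_1$ is $e^{-h}$-contractive. For this set and $h=10^{-3}$, the bound \eqref{eq:old} is about $5.7\times10^9$. Theorem~\ref{thm:fast} applies with $\epsilon=1-e^{-h}$ and $r=0.06$ for every $h\le10^{-2}$. It shows that $2.2\times10^4$ samples suffice to enclose all of $\Scal$.

\section{Conclusions}

Whether random data must cover a set in order to certify it depends on the dynamics. Under contractivity alone, covering is needed in the worst case, and its asymptotic cost is now known within a factor $(1+1/L)^n$. When a Lyapunov function decreases across a wide band, isolated gaps are harmless and the covering logarithm disappears. For conservative Lipschitz bounds, the threshold for a regular interior target is set by its robust invariance margin.

The factor $(1+1/L)^n$ remains open for fixed $L$, and no matching lower bound is proved for Theorem~\ref{thm:fast}. All results assume noiseless data. They also reduce the amount of data only, since the tree may still have on the order of $\sigma^{-n}$ leaves.

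\end{document}
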